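# Optimal Scenario Approximation of Stochastic Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenarios are needed to replace the probability measure in stochastic programs with a second order dominance constraint. The random vector lies in the unit ball of $\mathbb R^m$, with $m$ fixed, and outcomes are concave and 1-Lipschitz functions of it. Every distribution can be replaced by $O(\epsilon^{-(m+1)/2})$ weighted points of its support so that, for all such outcomes at once, the true and the approximate law dominate each other after a shift by $\epsilon$. No threshold is excluded. This order is optimal in the worst case, even for affine outcomes. More generally, preserving the lower tail means of all such outcomes at all probability levels at least $\alpha$ takes
$$\Theta\Big(\epsilon^{-m/2}\min\{\log(e/\alpha),\,1/\epsilon\}^{1/2}\Big)$$
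scenarios in the worst case. Under convexity and Lipschitz assumptions on the program, and if some decision dominates the benchmark with a positive margin, the feasible set and the optimal value are reproduced to within $O(\epsilon)$. The scenarios are obtained from a sequence of linear programs.

**Key words.** Second order dominance, scenario reduction, Lipschitz stability, metric entropy of convex functions, partial coloring

## 1 Introduction

A random outcome $U$ dominates $V$ in the second order, written $U\succeq_2V$, if
$$\mathbb E[(t-U)_+]\le \mathbb E[(t-V)_+]\qquad\forall t\in\mathbb R. \tag{1}$$
Dentcheva and Ruszczyński [6] introduced optimization problems of the form
$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_2Y, \tag{2}$$
where $\xi\in\mathbb R^m$ has distribution $P$ and $Y$ is a benchmark. Both sides of (1) tend to zero as $t\to-\infty$, so the Slater condition fails. The usual remedy is to keep only the thresholds $t$ in a compact set. For this relaxed problem, Liu and Xu [19] proved Lipschitz stability with respect to a pseudometric on probability measures, and exponential convergence of the sample average approximation. Further results on stability and sampling appear in [5, 14, 15].

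To solve (2), one replaces $P$ by a measure $Q$ with finitely many atoms, called scenarios. Stability theory bounds the error caused by a given $Q$. It leaves open how many scenarios are needed, and what it costs to keep the thresholds that the relaxation discards. We answer both questions for outcomes that are concave in $\xi$. These include portfolio returns and the optimal profits of linear recourse problems with random right-hand side and complete recourse.

Moving the mass of $P$ to an $\epsilon$-net gives accuracy $\epsilon$ with $O(\epsilon^{-m})$ scenarios. This is the order of Wasserstein quantization, which underlies standard scenario reduction [9, 22], and it is the only general bound we know for the unrelaxed constraint. Independent sampling gives no bound that is uniform in $P$ (Remark 3.9). Problem-based methods are developed in [12, 13]. Better orders are known for additive errors in expectations. Convex functions on a cube can be integrated against Lebesgue measure with $O(\epsilon^{-m/2})$ nodes [16]. For affine outcomes, approximation of zonoids gives $O(\epsilon^{-2m/(m+3)})$ scenarios [1, 20, 23]. An additive error in (1), however, says nothing about tails of probability much smaller than $\epsilon$.

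Our results concern distributions on the unit ball, with no further assumption on $P$.

- We identify a pseudometric $\mathscr D_\alpha$ that governs (2) when dominance is imposed at all probability levels at least $\alpha$. The case $\alpha=0$ is (2) itself, and $\mathscr D_1$ controls the pseudometric of [19]. We prove Lipschitz stability under a margin condition, and show that $\mathscr D_\alpha$ is exactly the worst error in the optimal value over a simple family of problems (Theorem 2.4).

- The worst-case number of scenarios needed for $\mathscr D_\alpha(P,Q)\le\epsilon$ is
$$\nu(\epsilon):=\epsilon^{-m/2}\min\{K,1/\epsilon\}^{1/2},\qquad K:=\log(e/\alpha)\in[1,\infty], \tag{3}$$
up to factors depending only on $m$ (Theorems 3.5 and 3.6). Protecting tails of probability $\alpha$ thus costs a factor of at most $\sqrt{\log(e/\alpha)}$, and protecting all tails costs a factor $\epsilon^{-1/2}$.

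- For $\alpha=0$, the lower bound $\epsilon^{-(m+1)/2}$ already holds for affine outcomes. For these outcomes the relaxed problem has an exponent below 2 in every dimension, so the relaxation conceals a curse of dimensionality.

The lower bounds concern scenario sets chosen before the outcome function and the benchmark are known. We do not track the dependence of constants on $m$.

The proof uses several earlier ideas. Nets on a surrounding sphere come from Dudley [8] and Bronshtein and Ivanov [3]. The exponent $(m+1)/2$ appears in approximate halfspace range searching [4]. Lemma 3.2 is a version of Bronshtein's entropy theorem [2] in which every point has its own slope bound and tolerance, and we prove it by compression in the spirit of [18]. Repeated removal of atoms by partial coloring follows [20], and the use of a random linear objective follows Eldan and Singh [10].

Section 2 treats stability, and Section 3 proves the upper and lower bounds. One technical construction is deferred to the appendix.

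We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball of $\mathbb R^m$, and $\mathbb H$ for the Hausdorff distance. All probability measures have bounded support. The letters $c,C$, with or without subscripts, denote positive constants depending only on $m$. Those without subscripts may change from line to line.

## 2 Stability analysis

Let $\mathscr G$ be the set of concave 1-Lipschitz functions on $\mathbb R^m$. If $Z(\xi)$ has quantile function $q$ under $P$, its lower tail mean at level $\beta\in(0,1]$ is
$$A^P_\beta(Z):=\frac1\beta\int_0^\beta q(u)\,du=\max_{t\in\mathbb R}\Big\{t-\frac1\beta\mathbb E_P[(t-Z)_+]\Big\}. \tag{4}$$
It is concave and nondecreasing in $Z$, and nondecreasing in $\beta$. Second order dominance is equivalent to the ordering of the tail means at all levels [21]. From (4),
$$\beta\big(t-A^P_\beta(Z)\big)\le\mathbb E_P[(t-Z)_+]. \tag{5}$$
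Equality holds if $\beta=P(Z<t)$. It also holds if $Z\le t$ and $\beta\ge P(Z<t)$.

Fix $\alpha\in[0,1]$ and put $\Lambda_\alpha:=[\alpha,1]\setminus\{0\}$.

**Definition 2.1** Let
$$\mathscr D_\alpha(P,Q):=\sup_{Z\in\mathscr G}\ \sup_{\beta\in\Lambda_\alpha}\big|A^P_\beta(Z)-A^Q_\beta(Z)\big|.$$
We write $\mathscr D^{\rm aff}_\alpha$ when the first supremum is restricted to affine $Z\in\mathscr G$.

Both are pseudometrics. The inequality $\mathscr D_0(P,Q)\le\epsilon$ says that the laws of each $Z\in\mathscr G$ under $P$ and $Q$ dominate each other after a shift by $\epsilon$. It implies that every law invariant coherent risk measure with a Kusuoka representation [17] changes by at most $\epsilon$ on $\mathscr G$.

We say that $P$ and $Q$ are *$\epsilon$-close* if every convex 1-Lipschitz function $\ell$ satisfies
$$\mathbb E_P[\ell_+]\le\mathbb E_Q[(\ell+\epsilon)_+]+\alpha\epsilon,\qquad \mathbb E_Q[\ell_+]\le\mathbb E_P[(\ell+\epsilon)_+]+\alpha\epsilon. \tag{6}$$

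**Lemma 2.2** *(i) If $P$ and $Q$ are $\epsilon$-close, then $\mathscr D_\alpha(P,Q)\le2\epsilon$.*

*(ii) If $\mathscr D_\alpha(P,Q)\le\epsilon$, then $P$ and $Q$ are $\epsilon$-close. If $\mathscr D_0^{\rm aff}(P,Q)\le\epsilon$, then (6) holds with $\alpha=0$ for all affine 1-Lipschitz $\ell$.*

**Proof.** Part (i). Apply (6) to $\ell=t-Z$ and maximize over $t$ in (4). This gives $A^P_\beta(Z)\ge A^Q_\beta(Z)-\epsilon-\alpha\epsilon/\beta$, and likewise with $P$ and $Q$ exchanged.

Part (ii). By symmetry it suffices to prove the first inequality in (6). Put $\beta:=P(\ell>0)$, which we may assume to be positive. If $\beta\ge\alpha$, then (5) with $Z=-\ell$ gives
$$\mathbb E_P[\ell_+]=-\beta A_\beta^P(Z)\le\beta\big(\epsilon-A_\beta^Q(Z)\big)\le\mathbb E_Q[(\ell+\epsilon)_+].$$
This also proves the affine assertion. If $\beta<\alpha$, then (5) with $Z=-\ell_+\in\mathscr G$ gives
$$\mathbb E_P[\ell_+]=-\alpha A_\alpha^P(Z)\le\alpha\epsilon-\alpha A^Q_\alpha(Z)\le\alpha\epsilon+\mathbb E_Q[\ell_+].\qquad ■$$

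Consider now the problem
$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad \theta_P(x):=\sup_{\beta\in\Lambda_\alpha}\big\{A_\beta^P(Y)-A^P_\beta(G(x,\cdot))\big\}\le0, \tag{7}$$
with feasible set $\mathcal F(P)$ and optimal value $\vartheta(P)$. For $\alpha=0$ it is problem (2). Constraints in this quantile form are studied in [7], and $-\theta_P(x)$ is the cash margin used in [11].

**Assumption 2.3** *The set $X\subset\mathbb R^n$ is nonempty, convex and compact. For every $\xi$, $G(\cdot,\xi)$ is concave and $f(\cdot,\xi)$ is $\kappa$-Lipschitz on $X$. For every $x\in X$, both $G(x,\cdot)$ and $-f(x,\cdot)$ belong to $\mathscr G$. The benchmark is either $Y(\xi)$ with $Y\in\mathscr G$, or has a prescribed bounded law that does not change with $P$.*

Under this assumption the pseudometric of [19] is at most $2\mathscr D_1$, because $(t-G(x,\cdot))_+$ is convex and 1-Lipschitz, as is $(t-Y)_+$ for $Y\in\mathscr G$.

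**Theorem 2.4** *Let Assumption 2.3 hold and put $\epsilon:=\mathscr D_\alpha(P,Q)$.*

*(i) We have $|\theta_P(x)-\theta_Q(x)|\le2\epsilon$ for all $x\in X$.*

*(ii) If $\theta_P(\bar x)\le-\delta<0$ for some $\bar x\in X$, and $\epsilon\le\delta/4$, then*
$$\mathbb H(\mathcal F(P),\mathcal F(Q))\le\frac{4\operatorname{diam}X}{\delta}\,\epsilon,\qquad|\vartheta(P)-\vartheta(Q)|\le\Big(1+\frac{4\kappa\operatorname{diam}X}{\delta}\Big)\epsilon.$$

*(iii) Let $P,Q$ be supported in $\mathcal B$. Consider the problems with $X=[-3,3]$, $f(x,\xi)=x$ and $G(x,\xi)=x+Z(\xi)$, where $Z\in\mathscr G$ and the benchmark has the law of $Z$ under $P$ or under $Q$. All of them have $\theta_P(3)\le-1$, and the supremum of $|\vartheta(P)-\vartheta(Q)|$ over them equals $\mathscr D_\alpha(P,Q)$. For affine $Z$ it equals $\mathscr D_\alpha^{\rm aff}(P,Q)$.*

**Proof.** Part (i) follows from Definition 2.1.

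Part (ii). Both $\theta_P$ and $\theta_Q$ are convex and at most $-\delta/2$ at $\bar x$. If $x$ is feasible for one of the two problems, it violates the other constraint by at most $2\epsilon$. Hence $x+(4\epsilon/\delta)(\bar x-x)$ is feasible for the other problem. This proves the first bound. The second follows because the two objectives differ by at most $\epsilon$.

Part (iii). The tail means of $Z$ under $P$ and $Q$ differ by at most 2, so $\theta_P(3)\le-1$. For the first benchmark, $\vartheta(P)=0$ and $\vartheta(Q)=\sup_\beta\{A_\beta^P(Z)-A_\beta^Q(Z)\}$. For the second, the roles of $P$ and $Q$ are exchanged. Take the supremum over $Z$. ■

For $\alpha=0$, the hypothesis of (ii) reads $G(\bar x,\xi)\succeq_2Y+\delta$. Unlike the Slater condition for (1), it can hold with all thresholds present.

## 3 Discrete probability measures

The function $\nu$ in (3) is nonincreasing on $(0,1]$ and satisfies
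$$\nu(1)=1,\qquad\sqrt2\,\nu(w)\le\nu(w/2)\le2^{(m+1)/2}\nu(w). \tag{8}$$
We call $w$ dyadic if $w=2^{-k}$ for an integer $k\ge0$.

### 3.1 Upper bound

We show that a measure with many more than $\nu(w)$ atoms can lose a fixed fraction of them at a cost $O(w)$ in $\mathscr D_\alpha$.

Put $d_z(\xi):=\frac12\|\xi-z\|^2$. If $\|\xi+\lambda y-z\|\le\sqrt w$, then
$$\lambda y^T(\xi-\xi')\le d_z(\xi')-d_z(\xi)+w/2\qquad\forall\xi'\in\mathbb R^m. \tag{9}$$
Indeed, with $u:=\xi+\lambda y-z$, the right side minus the left side is $\frac12\|\xi'-\xi\|^2+u^T(\xi'-\xi)+w/2\ge0$.

For $w\in(0,1]$, fix a $\sqrt w$-net $\mathcal Z_w$ of the sphere of radius 2, with at most $Cw^{-(m-1)/2}$ points. Given $\xi\in\mathcal B$ and $y\ne0$, follow the ray $\xi+\lambda y$ to this sphere. We obtain $\lambda>0$ and $z\in\mathcal Z_w$ such that (9) holds and
$$1\le\lambda\|y\|\le3. \tag{10}$$
A *band* is a nonempty set $\{\xi\in\mathcal B:kw\le d_z(\xi)<(k+1)w\}$ with $z\in\mathcal Z_w$ and $k$ an integer. Since $0\le d_z\le9/2$ on $\mathcal B$, there are at most $Cw^{-(m+1)/2}$ bands.

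**Lemma 3.1** *Let $J$ be a nonempty finite set, let $\xi_j\in\mathcal B$ and $s_j\in\mathbb R$ for $j\in J$, and let $w\in(0,1]$. There is $S\subset J$ with $|S|\le C_0\nu(w)$ such that, for all $i\in J$ and all $y$ with $\alpha\|y\|\le1$,*
$$\min_{j\in S}\{s_j+y^T(\xi_i-\xi_j)\}\le s_i+3w\max\{1,\|y\|\}. \tag{11}$$

**Proof.** Suppose first that $K\ge1/w$. From each band that contains some $\xi_j$, put into $S$ an index with the smallest $s_j$. Given $i$ and $y\ne0$, choose $\lambda,z$ as in (10) for $\xi=\xi_i$. Let $j\in S$ be the index chosen in the band of $d_z$ that contains $\xi_i$. Then $s_j\le s_i$, and (9) gives $y^T(\xi_i-\xi_j)\le\frac32w\|y\|$. The case $y=0$ is immediate.

Suppose next that $K<1/w$, so that $\alpha>0$. For each $z$ in a $\sqrt w$-net of $2\mathcal B$, put into $S$ a minimizer of $s_j+d_z(\xi_j)$. This uses at most $Cw^{-m/2}$ indices. By (9) with $\lambda=1$, it proves (11) for $\|y\|\le1$.

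Now fix $z\in\mathcal Z_w$. For each $\lambda\in[\alpha,3]$, choose a minimizer of $\lambda s_j+d_z(\xi_j)$, and write $s(\lambda),d(\lambda)$ for its values of $s_j,d_z(\xi_j)$. Comparing the minimizers at two values of $\lambda$ shows that $s(\cdot)$ is nonincreasing and $d(\cdot)$ is nondecreasing. Put $a:=\sqrt{w/K}$ and $b:=\sqrt{wK}<1$, and group the values of $\lambda$ according to
$$\big(\lfloor d(\lambda)/a\rfloor,\ \lfloor(\log\lambda)/b\rfloor\big).$$
Both coordinates are monotone in $\lambda$, so there are at most $C(1/a+K/b)\le C\sqrt{K/w}$ groups. From each group, take one value $\lambda'$ and put its minimizer into $S$. Doing so for all $z$ keeps $|S|\le C_0\nu(w)$.

If $\lambda$ is in the group of $\lambda'$, then optimality at $\lambda'$ gives
$$[\lambda s(\lambda')+d(\lambda')]-[\lambda s(\lambda)+d(\lambda)]\le\Big(\frac\lambda{\lambda'}-1\Big)\big(d(\lambda)-d(\lambda')\big)\le(e^b-1)a\le2w.$$
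Let $1\le\|y\|\le1/\alpha$, and choose $\lambda,z$ as in (10) for $\xi=\xi_i$. Then $\lambda\in[\alpha,3]$, so some $j\in S$ satisfies $\lambda s_j+d_z(\xi_j)\le\lambda s_i+d_z(\xi_i)+2w$. Together with (9), this yields
$$\lambda\big[s_j-s_i+y^T(\xi_i-\xi_j)\big]\le5w/2.$$
Since $1/\lambda\le\|y\|$, (11) follows. ■

Given points $\xi_i$, $i\in I$, we call $(s_i,g_i)_{i\in I}$ a *convex array* if
$$s_j\ge s_i+g_i^T(\xi_j-\xi_i)\qquad\forall i,j\in I.$$
The values and subgradients of a convex function form such an array. In the next lemma the slope bounds $L_i$ may differ by arbitrarily large factors when $\alpha=0$.

**Lemma 3.2** *Let $I$ be finite, and let $\xi_i\in\mathcal B$, $L_i\ge1$ and $\alpha L_i\le1$ for $i\in I$. For every dyadic $w$ there is a finite set $\mathcal V\subset\mathbb R^I$ with*
$$\log|\mathcal V|\le C\nu(w)\log\big(e+|I|/\nu(w)\big) \tag{12}$$
*and the following property. For every convex array there are $v\in\mathcal V$ and $t\in\mathbb R$ such that*
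$$|s_i-t-v_i|\le4wL_i\quad\text{whenever }\|g_i\|\le L_i.$$

**Proof.** Let $J:=\{i:\|g_i\|\le L_i\}$. If $J$ is empty, any $v$ will do. Otherwise subtract $t:=\min_{i\in J}s_i$ from all values, so that $0\le s_i\le2L_i$ on $J$.

Write $w=2^{-k}$ and $w_l:=2^{-l}$. We construct $v^0,\dots,v^k\in\mathbb R^I$ with
$$|s_i-v_i^l|\le4w_lL_i\qquad\forall i\in J. \tag{13}$$
Take $v^0:=0$. For $l\ge1$ and $i\in J$, let $\tilde s_i$ be the smallest integer multiple of $w_lL_i$ that is at least $s_i$. Apply Lemma 3.1 to $(\xi_i,\tilde s_i)_{i\in J}$ with accuracy $w_l$. With the resulting set $S\subset J$, define
$$v_i^l:=\max_{\|y\|\le L_i}\ \min_{j\in S}\{\tilde s_j+y^T(\xi_i-\xi_j)\},\qquad i\in I.$$
For $i\in J$, the choice $y=g_i$ gives $v_i^l\ge s_i$. By (11), $v_i^l\le\tilde s_i+3w_lL_i\le s_i+4w_lL_i$. This proves (13).

Let $\mathcal V$ consist of all vectors $v^k$ that arise in this way. The vector $v^l$ is determined by $S$ and $(\tilde s_j)_{j\in S}$, without knowledge of $J$. Given $v^{l-1}$, inequality (13) leaves at most 18 possibilities for each $\tilde s_j$. With $N_l:=C_0\nu(w_l)$, the number of possibilities for $v^l$ given $v^{l-1}$ is therefore at most
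$$\sum_{r\le N_l}\binom{|I|}r18^r\le\big[e\,(1+18|I|/N_l)\big]^{N_l}.$$
The right side increases with $N_l$, and $N_l\le C_02^{-(k-l)/2}\nu(w)$ by (8). Summing the logarithms over $l$ gives (12). ■

Removing atoms could erase a tail of very small probability. To prevent this, we leave some atoms untouched and let them guard the others.

**Lemma 3.3** *Let $P$ have $M$ atoms $\xi_i\in\mathcal B$ with masses $p_i>0$, and let $w\in(0,1]$. If $M\ge C_1\nu(w)$, there is an index set $I$ with $|I|\ge M/(8m+16)$ and $p_i\le2/M$ on $I$, such that every convex 1-Lipschitz $\ell$ satisfies*
$$\sum_{i\in I:\ \ell(\xi_i)>0}p_i\ \le\ 2\sum_{j\notin I:\ \ell(\xi_j)>-2w}p_j\ +\ \alpha. \tag{14}$$

**Proof.** If at least $M/4$ atoms have $p_i\le\alpha/M$, let $I$ consist of these atoms. Otherwise the set $J:=\{i:\alpha/M<p_i\le2/M\}$ has at least $M/4$ elements.

We claim that every $J'\subset J$ with more than $C\nu(w)$ elements contains an index $i$ for which $\xi_i$ is within distance $2w$ of
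$$\operatorname{conv}\{\xi_j:j\in J'\setminus\{i\},\ p_j\ge p_i/2\}.$$
If $K\ge1/w$, select a heaviest atom of $J'$ in each band that contains one. If $K<1/w$, split $J'$ into at most $CK$ classes, within each of which the masses differ by a factor of at most 2. Then select, for each class and each $z\in\mathcal Z_w$, an atom of the class nearest to $z$. In both cases at most $C\nu(w)$ atoms are selected, because $K\le\sqrt{K/w}$ in the second case.

Let $i\in J'$ be unselected. For every $z\in\mathcal Z_w$, some selected $j$ has $p_j\ge p_i/2$ and $d_z(\xi_j)\le d_z(\xi_i)+w$. By (9) and (10), for every unit vector $y$ some such $j$ has $y^T(\xi_i-\xi_j)\le3w/2$. The separation theorem proves the claim.

By Carathéodory's theorem, at most $m+1$ of the points $\xi_j$ are needed. Call them the guards of $i$. Put $i$ into $I$, remove $i$ and its guards from $J$, and repeat while more than $M/8$ indices remain. This is possible if $C_1$ is large enough, and it yields $|I|\ge M/(8m+16)$. The sets of guards are pairwise disjoint and do not meet $I$. If $\ell(\xi_i)>0$, then convexity and the Lipschitz property give a guard $j$ of $i$ with $\ell(\xi_j)>-2w$. Since $p_i\le2p_j$, (14) follows. ■

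**Proposition 3.4** *Let $w$ be dyadic, and let $P$ be a probability measure with $M\ge C_2\nu(w)$ atoms in $\mathcal B$. There is a probability measure $P'$, supported on at most $(1-c_0)M$ of these atoms, with $\mathscr D_\alpha(P,P')\le C_3w$.*

**Proof.** Take $C_2\ge C_1$, let $I$ be given by Lemma 3.3, and put $\mu:=|I|$.

*Step 1: a linear program.* Let $\mathcal C\subset\mathbb R^I$ be the set of value vectors $s$ of the convex arrays on $I$ that satisfy
$$\sum_{i\in I}p_i\|g_i\|_1+\alpha\max_{i\in I}\|g_i\|_1\le1. \tag{15}$$
This is a polyhedron containing all constant vectors. Hence
$$\mathcal E:=\big\{(p_i(s_i-s_i'))_{i\in I}:s,s'\in\mathcal C\big\}$$
is a symmetric polyhedron containing the line through $(p_i)_{i\in I}$. Put $R:=300w$, and let $\mathcal E^\circ$ be the polar of $\mathcal E$. For $\tau\in\{-1,1\}^I$, let $\sigma$ solve
$$\max\ \tau^T\sigma\quad\text{s.t.}\quad\sigma\in[-1,1]^I\cap R\,\mathcal E^\circ. \tag{16}$$

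Both constraint sets are polyhedral. So $\tau=u+u'$, where $u$ is normal to $R\mathcal E^\circ$ at $\sigma$ and $u'$ is normal to the cube at $\sigma$. Since $u'^T\sigma\ge0$, every $\sigma'\in R\mathcal E^\circ$ satisfies
$$u^T\sigma'\le u^T\sigma\le\tau^T\sigma\le\mu.$$
By the bipolar theorem, $u\in(\mu/R)\mathcal E$. Moreover, $u_i'=0$ whenever $|\sigma_i|<1$. Hence there are $s,s'\in\mathcal C$ such that
$$\tau_i=\frac\mu R\,p_i(s_i-s_i')\qquad\text{whenever }|\sigma_i|<1. \tag{17}$$

*Step 2: many coordinates reach the boundary.* Put $L_i:=\min\{1/\alpha,\ 32/(\mu p_i)\}$. Since $\mu p_i\le2$, we have $L_i\ge1$. Let $\mathcal V$ be given by Lemma 3.2. It does not depend on $\tau$.

By (15), each of the arrays belonging to $s$ and $s'$ violates $\|g_i\|\le L_i$ for at most $\mu/32$ indices. Thus there are $v,v'\in\mathcal V$ and $t\in\mathbb R$ such that, outside a set of at most $\mu/16$ indices,
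$$\frac\mu R\,p_i\,\big|(s_i-s_i')-(v_i-v_i'+t)\big|\le\frac{8w\mu p_iL_i}R\le\frac{256}{300}<1.$$
At each of these indices with $|\sigma_i|<1$, equation (17) shows that $\tau_i=\operatorname{sign}(v_i-v_i'+t)$. We use the convention $\operatorname{sign}0=1$.

As $v,v',t$ vary, at most $(\mu+1)|\mathcal V|^2$ such sign vectors occur. We have $\mu/\nu(w)\ge C_2/(8m+16)$ and $\nu(w)\ge1$. So by (12), their number is at most $e^{\mu/16}$ if $C_2$ is large enough.

Choose $\tau$ uniformly at random. By Hoeffding's inequality, it agrees with a given sign vector in more than $3\mu/4$ coordinates with probability at most $e^{-\mu/8}$. With probability at least $1-e^{-\mu/16}$, this happens for none of our sign vectors. In that case at most $3\mu/4+\mu/16$ indices have $|\sigma_i|<1$. Fix such a $\tau$. Replacing $\sigma$ by $-\sigma$ if necessary, we obtain a feasible point of (16) with at least $3\mu/32$ coordinates equal to $-1$.

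*Step 3: the new measure.* Put $p_i':=(1+\sigma_i)p_i$ for $i\in I$, and $p_j':=p_j$ for $j\notin I$. Since $\mathcal E$ contains the line through $(p_i)_{i\in I}$, we have $\sum_{i\in I}\sigma_ip_i=0$. So these masses define a probability measure $P'$, which has lost at least $c_0M$ atoms.

Let $\ell$ be convex and 1-Lipschitz, and put
$$\pi:=\sum_{j\notin I:\ \ell(\xi_j)>-2w}p_j.$$
Form a convex array with $s_i=\ell_+(\xi_i)$. Take $g_i=0$ if $\ell(\xi_i)\le0$, and $g_i\in\partial\ell(\xi_i)$ otherwise. By (14), the left side of (15) is at most $2\sqrt m(\pi+\alpha)$ for this array. Since $\sigma\in R\mathcal E^\circ$, homogeneity gives
$$\big|\mathbb E_{P'}[\ell_+]-\mathbb E_P[\ell_+]\big|\le2\sqrt m\,R\,(\pi+\alpha). \tag{18}$$
Put $\eta:=2w+2\sqrt mR$. The function $(\ell+\eta)_+-\ell_+$ is nonnegative, and it is at least $2\sqrt mR$ where $\ell>-2w$. The measures $P$ and $P'$ agree outside $I$, so this function has expectation at least $2\sqrt mR\pi$ under each of them. Combined with (18), this shows that $P$ and $P'$ are $\eta$-close. Lemma 2.2 gives $\mathscr D_\alpha(P,P')\le2\eta=C_3w$. ■

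**Theorem 3.5** *Let $P$ be a probability measure on $\mathcal B$, and let $\alpha\in[0,1]$ and $\epsilon\in(0,1]$. There is a probability measure $Q$, supported on at most $C\nu(\epsilon)$ points of the support of $P$, such that $\mathscr D_\alpha(P,Q)\le\epsilon$.*

**Proof.** Partition the support of $P$ into finitely many Borel sets of diameter at most $\epsilon/2$. Move the mass of each set to one of its points. Every quantile of every $Z\in\mathscr G$ changes by at most $\epsilon/2$.

Fix a dyadic $w_*$. As long as the current measure has $M\ge C_2\nu(w_*)$ atoms, apply Proposition 3.4 with the smallest dyadic $w$ satisfying $C_2\nu(w)\le M$. Then $w\le w_*$, and (8) gives
$$C_2\nu(w)\le M<2^{(m+1)/2}C_2\nu(w).$$
Each step multiplies $M$ by at most $1-c_0$. So each value of $w$ is used at most $C$ times, and the errors of all steps add up to at most $C_4w_*$, where we may take $C_4\ge1$.

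Let $w_*$ be the largest dyadic number with $C_4w_*\le\epsilon/2$. The final measure $Q$ satisfies $\mathscr D_\alpha(P,Q)\le\epsilon$ and has fewer than $C_2\nu(w_*)\le C\nu(\epsilon)$ atoms. ■

The proof is constructive. The set $\mathcal C$ is the projection of a polyhedron given by $O(M^2)$ inequalities, so by duality (16) is a linear program with $O(M^2)$ variables and constraints. Whether a choice of $\tau$ has succeeded can be read from the solution. Starting from $M$ atoms, the reduction solves an expected number $O(\log M)$ of these programs, in addition to selecting the guards.

### 3.2 Lower bound

The bounds below allow $Q$ to have arbitrary weights, and atoms anywhere in $\mathbb R^m$.

**Theorem 3.6** *Let $\ep\!silon$ denote a number in $(0,1]$, written $\epsilon$ below.*

*(i) For every $\alpha\in[0,1]$ there is a probability measure $P$ on $\mathcal B$ such that every finitely supported $Q$ with $\mathscr D_\alpha(P,Q)\le\epsilon$ has at least $c\nu(\epsilon)$ atoms.*

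*(ii) There is a probability measure $P$ on $\mathcal B$ such that every finitely supported $Q$ with $\mathscr D_0^{\rm aff}(P,Q)\le\epsilon$ has at least $c\epsilon^{-(m+1)/2}$ atoms.*

**Proof.** Every $Q$ has at least one atom, so we may assume that $\epsilon$ is below a constant depending on $m$.

Part (i). Let $c_1,c_2,c_3$ be the constants of Lemma 4.1 in the appendix. Put
$$b:=\frac{15\epsilon}{c_3},\qquad k_0:=\Big\lfloor\min\Big\{K,\frac{c_1}{2b}\Big\}\Big\rfloor\ge1,\qquad h:=\frac1{2k_0}.$$
Then $2\epsilon\le b\le c_1h\le h$. For $0\le k<k_0$, put $r_k:=\frac12+kh$ and $\Sigma_k:=\{r_k<\|\xi\|<r_k+h\}$. Let $P$ be uniform on each $\Sigma_k$, with mass $q_k$ proportional to $2^{-k}$. Then
$$q_k\ge2^{-k_0}\ge\alpha/e,\qquad P(\|\xi\|>r_k-2\epsilon)\le4q_k.$$

Let $\mathscr D_\alpha(P,Q)\le\epsilon$, and suppose that $Q$ has fewer than $c_2h^{1/2}b^{-m/2}$ atoms in some $\Sigma_k$. Take $\ell$ and $\psi$ from Lemma 4.1 for this shell and these atoms. Let $\tilde\ell$ be either $\ell$ or $\ell+\psi$. It exceeds $-\epsilon$ only where $\|\xi\|>r_k-2\epsilon$. By Lemma 2.2, we may apply (6) to $\tilde\ell$ and to $\tilde\ell-\epsilon$, which gives
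$$\big|\mathbb E_P[\tilde\ell_+]-\mathbb E_Q[\tilde\ell_+]\big|\le\epsilon(4q_k+\alpha)\le7\epsilon q_k.$$
Since $(\ell+\psi)_+-\ell_+=\psi$, we obtain $\mathbb E_P[\psi]-\mathbb E_Q[\psi]\le14\epsilon q_k$. But $\mathbb E_Q[\psi]=0$ and $\mathbb E_P[\psi]\ge c_3bq_k=15\epsilon q_k$, a contradiction.

Summing over the shells, $Q$ has at least
$$k_0c_2h^{1/2}b^{-m/2}\ge c\sqrt{k_0}\,\epsilon^{-m/2}\ge c\nu(\epsilon)$$
atoms.

Part (ii). Put $r_k:=1-5k\epsilon$ for $0\le k\le1/(10\epsilon)$. Let $U$ be a set of at least $c\epsilon^{-(m-1)/2}$ unit vectors with mutual distances at least $14\sqrt\epsilon$. Let $W$ be a finite set of unit vectors with $\max_{y\in W}y^T\xi\ge(1-\epsilon/2)\|\xi\|$ for all $\xi$. Fix $\gamma>16|U||W|/\epsilon$. Let $P$ give each point $r_ku$, $u\in U$, a mass $q_k$ proportional to $\gamma^k$.

Suppose that $\mathscr D_0^{\rm aff}(P,Q)\le\epsilon$, and fix $k$ and $u\in U$. By Lemma 2.2, every $y\in W$ satisfies
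$$\mathbb E_Q[(y^T\xi-r_k-\epsilon)_+]\le\mathbb E_P[(y^T\xi-r_k)_+]\le P(\|\xi\|>r_k)\le2|U|q_k/\gamma.$$
If $\rho:=\|\xi\|-r_k>3\epsilon$, then $u^T\xi-r_k+2\epsilon\le2\rho$, while $\max_{y\in W}y^T\xi-r_k-\epsilon\ge\rho/4$. Therefore
$$\mathbb E_Q\big[(u^T\xi-r_k+2\epsilon)_+\,\mathbf 1_{\{\|\xi\|>r_k+3\epsilon\}}\big]\le16|U||W|q_k/\gamma<\epsilon q_k.$$
On the other hand, Lemma 2.2 also gives
$$\mathbb E_Q[(u^T\xi-r_k+2\epsilon)_+]\ge\mathbb E_P[(u^T\xi-r_k+\epsilon)_+]\ge\epsilon q_k.$$
Hence $Q$ has an atom in the cap $\{\xi:u^T\xi>r_k-2\epsilon,\ \|\xi\|\le r_k+3\epsilon\}$.

A point of this cap has norm in $(r_k-2\epsilon,r_k+3\epsilon]$, and its direction is at distance less than $7\sqrt\epsilon$ from $u$. So the caps are pairwise disjoint, and there are at least $c\epsilon^{-(m+1)/2}$ of them. ■

### 3.3 Consequences for the optimization problem

Combining Theorems 2.4, 3.5 and 3.6 gives the following result.

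**Corollary 3.7** *Let $P$ be supported in $\mathcal B$ and let $\epsilon\in(0,1]$. There is a single measure $Q$ with at most $C\epsilon^{-(m+1)/2}$ atoms such that the bounds of Theorem 2.4 (ii) hold for every problem (2) that satisfies Assumption 2.3 and has a point $\bar x\in X$ with $G(\bar x,\xi)\succeq_2Y+\delta$, $\delta\ge4\epsilon$.*

*Conversely, for some $P$ on $\mathcal B$, every measure on $\mathcal B$ with fewer than $c\epsilon^{-(m+1)/2}$ atoms changes the optimal value by more than $\epsilon$ in one of the affine problems of Theorem 2.4 (iii) with $\alpha=0$.*

The hardest distributions have extremely thin tails. When the tails are not thin, all thresholds can be kept at almost no extra cost.

**Corollary 3.8** *Let $P$ be supported in $\mathcal B$. Suppose that, for some $a,\gamma>0$, every ball of radius $r\le1$ centered in the support has mass at least $ar^\gamma$. Then $\mathscr D_0(P,Q)\le2\epsilon$ for some $Q$ with $O\big(\epsilon^{-m/2}\sqrt{\log(e/\epsilon)}\big)$ atoms. The implied constant depends on $m$, $a$ and $\gamma$.*

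**Proof.** Apply Theorem 3.5 with $\alpha=a\epsilon^\gamma$. Let $Z\in\mathscr G$, and let $z_0$ be its minimum on the support of $P$. Since $P(Z\le z_0+\epsilon)\ge\alpha$, we have $A_\alpha^P(Z)\le z_0+\epsilon$, and hence $A_\alpha^Q(Z)\le z_0+2\epsilon$. The atoms of $Q$ lie in the support of $P$. So for $\beta<\alpha$, both $A_\beta^P(Z)$ and $A_\beta^Q(Z)$ belong to $[z_0,z_0+2\epsilon]$. ■

**Remark 3.9** (i) Independent sampling cannot achieve these bounds. Let $P$ give mass $p$ to a unit vector and mass $1-p$ to the origin. A sample of size $N$ misses the unit vector with probability $(1-p)^N$. The empirical measure is then at distance at least 1 from $P$ in $\mathscr D^{\rm aff}_\alpha$, for every $\alpha\le p$. Thus sampling needs at least a constant times $1/\alpha$ scenarios for small $\alpha$, and no sample size suffices uniformly in $P$ when $\alpha=0$.

(ii) Concavity in $\xi$ cannot simply be dropped. If all 1-Lipschitz outcomes are allowed, one of them is the distance to the support of $Q$. For the uniform distribution on $\mathcal B$, its expectation is at most $\epsilon$ only if $Q$ has at least $c\epsilon^{-m}$ atoms.

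For affine outcomes and $0<\alpha<1$, Theorem 3.5 gives an upper bound that is not sharp in general. We have not determined the optimal joint dependence on $\epsilon$ and $\alpha$ in that case.

## References

[1] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Mathematica*, Vol. 162, pp. 73-141, 1989.

[2] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Mathematical Journal*, Vol. 17, pp. 393-398, 1976.

[3] E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Mathematical Journal*, Vol. 16, pp. 852-853, 1975.

[4] G. D. da Fonseca and D. M. Mount, Approximate range searching: the absolute model, *Computational Geometry*, Vol. 43, pp. 434-444, 2010.

[5] D. Dentcheva and W. Römisch, Stability and sensitivity of stochastic dominance constrained optimization models, *SIAM Journal on Optimization*, Vol. 23, pp. 1672-1688, 2013.

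[6] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization*, Vol. 14, pp. 548-566, 2003.

[7] D. Dentcheva and A. Ruszczyński, Inverse stochastic dominance constraints and rank dependent expected utility theory, *Mathematical Programming*, Vol. 108, pp. 297-311, 2006.

[8] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, Vol. 10, pp. 227-236, 1974.

[9] J. Dupačová, N. Gröwe-Kuska and W. Römisch, Scenario reduction in stochastic programming, *Mathematical Programming*, Vol. 95, pp. 493-511, 2003.

[10] R. Eldan and M. Singh, Efficient algorithms for discrepancy minimization in convex sets, *Random Structures & Algorithms*, Vol. 53, pp. 289-307, 2018.

[11] C. I. Fábián, G. Mitra, D. Roman and V. Zverovich, An enhanced model for portfolio choice with SSD criteria: a constructive approach, *Quantitative Finance*, Vol. 11, pp. 1525-1534, 2011.

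[12] J. Fairbrother, A. Turner and S. W. Wallace, Problem-driven scenario generation: an analytical approach for stochastic programs with tail risk measure, arXiv:1511.03074.

[13] R. Henrion and W. Römisch, Problem-based optimal scenario generation and reduction in stochastic programming, *Mathematical Programming*, Vol. 191, pp. 183-205, 2022.

[14] J. Hu, T. Homem-de-Mello and S. Mehrotra, Sample average approximation of stochastic dominance constrained programs, *Mathematical Programming*, Vol. 133, pp. 171-201, 2012.

[15] V. Kaňková and V. Omelčenko, Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric, *Kybernetika*, Vol. 54, pp. 1231-1246, 2018.

[16] C. Katscher, E. Novak and K. Petras, Quadrature formulas for multivariate convex functions, *Journal of Complexity*, Vol. 12, pp. 5-16, 1996.

[17] S. Kusuoka, On law invariant coherent risk measures, *Advances in Mathematical Economics*, Vol. 3, pp. 83-95, 2001.

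[18] N. Littlestone and M. Warmuth, Relating data compression and learnability, Technical report, University of California, Santa Cruz, 1986.

[19] Y. Liu and H. Xu, Stability and sensitivity analysis of stochastic programs with second order dominance constraints, Preprint, June 2010.

[20] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Mathematica*, Vol. 177, pp. 55-73, 1996.

[21] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM Journal on Optimization*, Vol. 13, pp. 60-78, 2002.

[22] N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann, Scenario reduction revisited: fundamental limits and guarantees, arXiv:1701.04072.

[23] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

## 4 Appendix

**Lemma 4.1** *There are constants $c_1,c_2,c_3\in(0,1]$ with the following property. Let $0<h\le1/2$, $1/2\le r\le1-h$ and $0<b\le c_1h$, and put $\Sigma:=\{r<\|\xi\|<r+h\}$. Let $F\subset\Sigma$ have fewer than $c_2h^{1/2}b^{-m/2}$ points. Then there are functions $\ell$ and $\psi$ on $\mathbb R^m$ such that:*

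*(a) both $\ell$ and $\ell+\psi$ are convex and 1-Lipschitz;*

*(b) $\ell(\xi)=(\|\xi\|-r)/2$ for $\|\xi\|\le r$, and $\ell(\xi)>0$ for $\|\xi\|>r$;*

*(c) $\psi$ is nonnegative, vanishes on $F$ and outside $\Sigma$, and has average at least $c_3b$ over $\Sigma$.*

**Proof.** Put $\ell(\xi):=\chi(\|\xi\|)$, where $\chi(r)=0$ and
$$\chi'(\rho)=\tfrac12+\tfrac12\min\{(\rho-r)_+/h,\ 1\}.$$
Then $\ell$ is convex and 1-Lipschitz, and (b) holds. For a unit vector $u$, put $H_u:=h^{-1}uu^T+(I-uu^T)$. In the order of positive semidefinite matrices,
$$\nabla^2\ell(\xi)\succeq\tfrac12H_{\xi/\|\xi\|}\qquad\forall\xi\in\Sigma. \tag{19}$$

For $\rho\in[1/2,1]$, consider the ellipsoid
$$E:=\{\xi:\omega_E(\xi)\le1\},\qquad\omega_E(\xi):=b^{-1}(\xi-\rho u)^TH_u(\xi-\rho u).$$
Its semi-axes are $\sqrt{bh}$ along $u$ and $\sqrt b$ in the other directions. If $c_1$ is small enough, every $\xi\in E$ satisfies
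$$\big|\|\xi\|-\rho\big|\le C\sqrt{bh},\qquad\big\|\xi/\|\xi\|-u\big\|\le C\sqrt b. \tag{20}$$
Let $u$ range over a maximal set of directions separated by a large constant times $\sqrt b$. Let $\rho$ range over the middle half of $[r,r+h]$, in steps of a large constant times $\sqrt{bh}$. For small $c_1$, (20) shows that this gives at least $2c_2h^{1/2}b^{-m/2}$ pairwise disjoint ellipsoids in $\Sigma$, for a suitable $c_2$.

At least half of these ellipsoids miss $F$. Each has volume at least $cb^{m/2}h^{1/2}$, and $\Sigma$ has volume at most $Ch$. So those missing $F$ fill a fixed fraction of $\Sigma$. Define
$$\psi:=c_4b\sum_{E:\ E\cap F=\emptyset}(1-\omega_E)_+^3.$$
This function is twice continuously differentiable and satisfies (c), with $c_3$ depending only on $m$ and $c_4$.

On each of its ellipsoids, $\nabla^2\psi\succeq-6c_4H_u$. For $\xi\in E$ and $u':=\xi/\|\xi\|$, inequality (20) and $b\le h$ give
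$$v^TH_uv\le\|v\|^2+\frac{2(u'^Tv)^2}h+\frac{Cb\|v\|^2}h\le C\,v^TH_{u'}v\qquad\forall v\in\mathbb R^m.$$
By (19), $\ell+\psi$ therefore has a positive semidefinite Hessian on $\Sigma$ if $c_4$ is small enough. It equals $\ell$ outside a compact subset of $\Sigma$, so it is convex on $\mathbb R^m$. Finally, a convex function bounded above by $\|\xi\|$ plus a constant is 1-Lipschitz. This proves (a). ■
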